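# The Generalized Soft-Min Penalty: Tight Complexity Bounds at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized soft-min penalty of Amir, Basri and Nadler interpolates between the lasso and the trimmed lasso. Evaluating it at sparsity level $k$ amounts to evaluating the elementary symmetric polynomial $e_k$ at $d$ positive numbers. The cost of doing so exactly is classical, but an optimizer needs only a relative accuracy $\varepsilon$. We ask how the cost depends on $\varepsilon$, and answer up to constant factors, counting multiplications, divisions and comparisons. For all sparsity levels together, with $\|x\|_\infty\le1$, softness $\gamma\ge1$ and $\varepsilon\le d^{-2}$, the optimal cost is $\Theta(d\log\min\{d,\gamma+\log(1/\varepsilon)\})$. At moderate softness and inverse-polynomial accuracy this is $\Theta(d\log\log d)$. For a single level it is $\Theta(d\log(2+\min\{k,d-k,\log_d(1/\varepsilon)\}))$. Our lower bounds extend those of Strassen and of Baur and Strassen to finite accuracy, and show how many digits make approximation as expensive as exact evaluation.

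## 1 Introduction

Consider the problem of evaluating the *generalized soft-min* (GSM) penalty: Given $x\in\mathbb R^d$, a sparsity level $0<k<d$ and a softness parameter $\gamma>0$, compute
$$
\tau_{k,\gamma}(x)=-\frac1\gamma\log\Bigg(\binom dk^{-1}\sum_{|S|=d-k}\exp\Big(-\gamma\sum_{i\in S}|x_i|\Big)\Bigg).
$$
Amir, Basri and Nadler [1] introduced this function as a surrogate for the trimmed lasso, its limit as $\gamma\to\infty$. Their sparse recovery method evaluates it thousands of times per run, along with its gradient $w_{k,\gamma}(x)$ with respect to $|x|$. Setting $a_i=e^{\gamma|x_i|}$ gives
$$
\tau_{k,\gamma}(x)=\|x\|_1-\frac1\gamma\log\frac{e_k(a)}{\binom dk},\qquad w^i_{k,\gamma}(x)=1-\frac{a_i\,\partial_ie_k(a)}{e_k(a)}. \tag{1.1}
$$
A relative error $\varepsilon$ in $e_k$ is thus an absolute error of about $\varepsilon/\gamma$ in the penalty. When $k$ is unknown, one may want the whole *profile* $(\tau_{k,\gamma}(x))_{0<k<d}$, or a mixture of its entries. The same polynomials appear in top-$k$ classification [5], in survey sampling [8], and as the probabilities of the Poisson binomial distribution [13].

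The standard approach is dynamic programming [1, 5, 16], which takes $O(kd)$ operations for one level and $O(d^2)$ for the profile. In [1, Appendix D], a recursion for the weights is set aside because it would need the profile.

A second approach multiplies the factors $1+a_iz$ by fast Fourier transforms, in $O(d\log^2d)$ operations [15]. An exponential tilt is often added to protect a chosen coefficient from rounding errors [13, 17]. Saddle-point formulas [2] are cheaper, but their error is dictated by the instance and cannot be prescribed.

As for lower bounds, the exact profile needs $\Theta(d\log d)$ multiplications and divisions [14], and an exact level $3\le k\le d/2$ needs $\Theta(d\log k)$ [3]. Both results rest on the degree of an algebraic variety. Such arguments extend to the limit $\varepsilon\to0$ [12], but they do not apply at a prescribed accuracy, where a function of much smaller degree may suffice. To our knowledge, the dependence of the optimal cost on $\varepsilon$ has not been studied.

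In this work we determine that dependence. Section 2 states tight bounds for the profile and for a single level. Section 3 presents the lower bounds, which turn any approximate evaluator into a test that accepts a set with very many connected components. Section 4 gives matching algorithms. These combine the tilt of [13] with the sparse Fourier representation and power-sum expansion that Diakonikolas, Kane and Stewart [10] used to learn Poisson binomial distributions.

**Notations and Definitions.** We write $e_k(a)=\sum_{|S|=k}\prod_{i\in S}a_i$ and $G(z)=G_a(z)=\prod_i(1+a_iz)=\sum_ke_k(a)z^k$. The sorted entries of $a$ are $a_{(1)}\ge\dots\ge a_{(d)}$, and $(u,v)$ denotes concatenation. Logarithms without a base are natural. All implied constants are absolute.

## 2 Theory for the cost of the GSM penalty

We study two questions: (i) what does the profile cost, as a function of accuracy and softness? and (ii) how many digits of a single level are as expensive as its exact value? All proofs appear in Appendix A.

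### 2.1 Cost model

An *algorithm* is an algebraic computation tree with input $a$. It uses real constants, the four arithmetic operations and sign tests. Its *cost* is one unit for each input, test, division and multiplication, except that multiplications by constants are free, as are additions. We speak of *operations* when everything is charged.

A randomized algorithm is a distribution over trees, each correct on all inputs, and its cost is the worst-case expected cost. Exponentials are used only to form $a$, and logarithms only in (1.1). The recursion of [1], which stores its numbers by their logarithms, can be rewritten in this form.

We use four known facts.

* **(F1)** [7, Chapters 2–3] Two polynomials of degree $J\ge2$ can be multiplied at cost $O(J)$, in $O(J\log J)$ operations. Given $n\ge J$ numbers, one can compute their first $J$ power sums, their first $J$ elementary symmetric polynomials, and the values at them of a polynomial of degree $J$. Working in groups of $J$, this costs $O(n\log J)$ and takes $O(n\log^2J)$ operations.
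* **(F2)** [3] A program without tests that computes a rational function can be extended to compute its gradient. The cost and the number of operations grow by a constant factor.
* **(F3)** [4], [7, Chapter 11] A subset of $\mathbb R^n$ decided by a tree of cost $h$ has at most $2^{O(n+h)}$ connected components.
* **(F4)** [9] If a sum of independent Bernoulli variables has an integer mean, then this mean is a most likely value.

### 2.2 All sparsity levels

We normalize $\|x\|_\infty\le1$, so that $a\in[1,e^\gamma]^d$.

**Theorem 2.1.** *Let $d\ge2$, $1\le\gamma<\infty$, $0<\varepsilon\le d^{-2}$, and*
$$m=\min\{d,\ \gamma+\log(1/\varepsilon)\}.$$

1. *Any randomized algorithm that computes $e_1,\dots,e_{d-1}$ on $[1,e^\gamma]^d$, each to relative error $\varepsilon$, has cost $\Omega(d\log m)$.*
2. *A deterministic algorithm does so at cost $O(d\log m)$, in $O(d\log^2m)$ operations. Given a probability vector $(c_k)$, it also returns $\sum_kc_kw_{k,\gamma}(x)$ to within $\varepsilon$ in every coordinate.*

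Suppose that $\varepsilon=d^{-c}$ for a fixed $c\ge2$. While $\gamma$ is polylogarithmic in $d$, the profile costs $\Theta(d\log\log d)$. As the penalty hardens, the cost grows like $d\log\gamma$, until it reaches that of sorting.

The theorem also applies to a Poisson binomial distribution whose odds lie in $[d^{-c},d^c]$. All its probabilities, however small, are obtained to relative error $d^{-c}$ in $O(d(\log\log d)^2)$ operations. The product tree takes $O(d\log^2d)$.

### 2.3 A single sparsity level

Here we allow any $a\in(0,\infty)^d$. Up to a common scaling of $a$, this covers all $x$ and $\gamma$.

**Theorem 2.2.** *Let $0<k<d$, $0<\varepsilon\le1/2$, and*
$$m=2+\min\Big\{k,\ d-k,\ \frac{\log(1/\varepsilon)}{\log d}\Big\}.$$

1. *Any randomized algorithm that computes $e_k$ to relative error $\varepsilon$ has cost $\Omega(d\log m)$. The same holds for one that computes only $w_{k,\gamma}$, to within $\varepsilon$ in every coordinate.*
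2. *A randomized algorithm does both at cost $O(d\log m)$, in $O(d\log^2m)$ expected operations.*

For one level, accuracy is therefore measured in digits to base $d$. At $k=\lfloor d/2\rfloor$, as few as $d^{0.01}$ digits already cost a constant fraction of exact evaluation. Comparing the two theorems at $\varepsilon=d^{-2}$ and $\gamma=1$, the profile is more expensive than a single level by a factor of order exactly $\log\log d$.

## 3 Lower bounds at finite accuracy

Fix *anchors* $y_1<\dots<y_g$ and a multiple $n$ of $g$. Let $\mathcal U\subset\mathbb R^n$ consist of the vectors in which each anchor appears $n/g$ times. A *wall* is a set that meets every path joining two distinct points of $\mathcal U$. The next lemma is a form of Ben-Or's argument [4].

**Lemma 3.1.** *A randomized algorithm that always accepts on $\mathcal U$ and always rejects on a wall has cost $\Omega(n\log g)$.*

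The lemma leaves the answer unspecified elsewhere, so it tolerates approximation errors. From the profile one can build such a test directly.

**Lemma 3.2.** *In the setting of Theorem 2.1, the cost is $\Omega(d\log\min\{d,\log(1/\varepsilon)\})$. If $\gamma\ge\log^2(1/\varepsilon)$, it is also $\Omega(d\log\min\{d,\gamma\})$.*

A single level is more delicate. The exact bound in [3] differentiates the algorithm, but the gradient of an approximation need not approximate the gradient. We instead use a few of the inputs as controls.

**Lemma 3.3.** *Let $4\le4g\le k\le d/2$, $n'\le d/2$ and $\varepsilon\le d^{-10g}$. Let $c_0,\dots,c_{2g}$ be constants of magnitude at most $d^{O(g)}$. For $v\in[\frac12,g+1]^{n'}$, two calls to either kind of algorithm in Theorem 2.2(1) give $\sum_jc_je_j(v)$ to absolute error $d^{O(g)}\varepsilon$, at extra cost $O(1)$.*

Such a sum is affine in each variable, so it has no strict local minimum. Evaluating a second sum at the duplicated vector $(u,u)$ removes this obstacle.

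**Lemma 3.4.** *Let $n\le d$ and take the anchors $1,\dots,g$. There are coefficients of magnitude at most $d^{O(g)}$, and a number $\sigma$ with $d^{-O(g)}\le\sigma<1/2$, such that*
$$\Phi(u)=\sum_{j=0}^{2g}\big(c_je_j(u)+c'_je_j(u,u)\big)$$
*vanishes on $\mathcal U$, and is at least $\sigma^2/8$ at every point whose $\ell_\infty$ distance from $\mathcal U$ equals $\sigma$.*

## 4 Algorithms that attain the bounds

For bounded $d$ exact evaluation suffices, so we assume that $d$ is large. Put $L=\lceil\log(d^{10}/\varepsilon)\rceil$. Below, every cost of the form $O(d\log J)$ comes with $O(d\log^2J)$ operations.

### 4.1 Auxiliary Bernoulli variables

For a *tilt* $t>0$, let $X_i$ be independent Bernoulli variables with means $p_i=ta_i/(1+ta_i)$, and put $q_i=1-p_i$. Their sum $N$ has mean $\mu(t)$ and variance $V(t)\le d/4$, and
$$
\Pr(N=k)=\frac{e_kt^k}{G(t)},\qquad \mathbb E\,\xi^N=\frac{G(t\xi)}{G(t)}. \tag{4.1}
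$$
Let $t_k$ solve $\mu(t_k)=k$. We call $t$ *central* for $k$ if $|\mu(t)-k|\le\frac12\min\{V(t),\sqrt{V(t)}\}$.

**Lemma 4.1.** *If $t$ is central for $k$, then $\Pr(N=k)\ge1/(2d)$. Moreover, $1/(da_{(k)})\le t_k\le d/a_{(k+1)}$, and $|V(t)-V(t')|\le|\mu(t)-\mu(t')|$ for all $t,t'>0$.*

Once the outcomes of the tests are fixed, each computed quantity is a rational function of $a$. When we perturb or differentiate it, we also hold the tilt fixed.

**Definition.** Such a function $\tilde e_k$ is *accurate* if, at the given input,
$$|\tilde e_k-e_k|\le\tfrac\varepsilon4e_k\qquad\text{and}\qquad|a_i\partial_i(\tilde e_k-e_k)|\le\tfrac\varepsilon4e_k\quad\text{for all }i.$$
A function $\tilde G$ is a *robust approximation* of $G(z)$ if $|\tilde G(a')-G_{a'}(z)|\le e^{-L}|G_{a'}(z)|$ whenever $a'$ arises from $a$ by multiplying one entry by $1+\zeta$, with $\zeta\in\mathbb C$ and $|\zeta|\le1/4$.

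Substituting an accurate $\tilde e_k$ in (1.1) changes each weight by at most $\varepsilon$. Hence (F2) supplies the weights.

**Lemma 4.2.** *Let $t$ be central for $k$, let $V=V(t)$, and let $M$ be a positive integer with*
$$16L(V+L)\le M^2\le144L(V+L). \tag{4.2}$$
*For the integers $j\in(-M/2,M/2]$ with $|j|\le9L$, let $z_j=te^{2\pi\mathrm ij/M}$, and let $\tilde G_j$ be a robust approximation of $G(z_j)$. Then the following function is accurate:*
$$\tilde e_k=\operatorname{Re}\frac1M\sum_j\tilde G_jz_j^{-k}. \tag{4.3}$$

A suitable $M$ is the least power of two with $M^2\ge25L(\tilde V+L)$, where $|\tilde V-V|\le1$. By (4.2),
$$|\arg z_j|\le\omega:=18\pi L/M,\qquad\omega^2V\le200L. \tag{4.4}$$

### 4.2 Calculating the profile

We distribute the entries of $a$ among the *boxes* $(2^{j-1},2^j]$ by binary search, and list the boxes in decreasing order. This takes $O(d\log(2+\gamma))$ operations and ensures that $a_j\le2a_i$ for $j>i$. As in multipole methods [11], a crowded box is then summarized by a few moments.

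**Lemma 4.3.** *After preprocessing of cost $O(d\log L)$, a robust approximation of $G(z)$ takes $O(L^2)$ operations for any $z\ne0$ with $\operatorname{Re}z\ge0$. So does computing $\mu(t)$ and $V(t)$ to within $1/4$.*

When the variance is large, one tilt serves many levels. When it is small, we use the following lemma instead.

**Lemma 4.4.** *Let $L\le D\le d$. At cost $O(d\log D)$ one can compute $\tilde e_1,\dots,\tilde e_{d-1}$ such that $\tilde e_k$ is accurate whenever $V(t_k)\le D/24$.*

> **Algorithm 1. Calculate the profile**
>
> 1. Form the boxes and preprocess as in Lemma 4.3. Set $R=L^3$.
> 2. Compute all $\tilde e_k$ by Lemma 4.4, with $D=144R^2$.
> 3. Split the levels into runs of length $R$, the last possibly shorter. For each run, with first level $k_0$:
>    - Find by bisection a tilt $t$ with $|\mu(t)-k_0|\le1/2$, and compute the estimate $\tilde V$ of $V(t)$.
>    - If $\tilde V\ge5R^2$, overwrite $\tilde e_k$ by (4.3) throughout the run.
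> 4. Return all $\tilde e_k$.

### 4.3 Calculating a single level

For one level we need $G$ only on the arc (4.4), where fewer moments suffice. We must also locate that arc in a bounded number of passes over the data.

**Lemma 4.5.** *Suppose that $L\le d^{1/4}$ and $a_{(k+1)}/a_{(k)}>\varepsilon/d^2$. A randomized procedure with $O(d)$ operations finds a central tilt for $k$ with probability at least $1/2$.*

**Lemma 4.6.** *Suppose that $L\le d^{1/4}$, and let $J=\lceil10L/\log d\rceil$. Given $t$ and $M$, all the approximations $\tilde G_j$ of Lemma 4.2 can be computed at cost $O(d\log J)$.*

**Summary.** Theorems 2.1 and 2.2 are tight in the cost measure of the classical exact results. When additions are charged, a factor $\log m$ remains between the bounds. The lower bounds do not cover algorithms that read digits or use transcendental functions freely. The upper bounds assume exact arithmetic and have large constants. We have not analyzed their rounding errors or implemented them.

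## References

[1] T. Amir, R. Basri and B. Nadler. The trimmed lasso: Sparse recovery guarantees and practical optimization by the generalized soft-min penalty. *SIAM J. Math. Data Sci.*, 3, 2021.

[2] S. Barthelmé, P.-O. Amblard and N. Tremblay. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. *Bernoulli*, 25, 2019.

[3] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22, 1983.

[4] M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

[5] L. Berrada, A. Zisserman and M. P. Kumar. Smooth loss functions for deep top-k classification. *ICLR*, 2018.

[6] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan. Time bounds for selection. *J. Comput. System Sci.*, 7, 1973.

[7] P. Bürgisser, M. Clausen and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[8] X.-H. Chen, A. P. Dempster and J. S. Liu. Weighted finite population sampling to maximize entropy. *Biometrika*, 81, 1994.

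[9] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

[10] I. Diakonikolas, D. M. Kane and A. Stewart. Properly learning Poisson binomial distributions in almost polynomial time. *COLT*, 2016.

[11] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

[12] B. Griesser. Lower bounds for the approximative complexity. *Theoret. Comput. Sci.*, 46, 1986.

[13] N. Peres, A. Lee and U. Keich. Exactly computing the tail of the Poisson-binomial distribution. arXiv:2004.07429, 2020.

[14] V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.*, 20, 1973.

[15] D. Tarlow, K. Swersky, R. Zemel, R. Adams and B. Frey. Fast exact inference for recursive cardinality models. *UAI*, 2012.

[16] G. Vivier-Ardisson, M. E. Sander, A. Parmentier and M. Blondel. Differentiable knapsack and top-k operators via dynamic programming. arXiv:2601.21775, 2026.

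[17] Y. Zhu and J. C. Duchi. Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality. arXiv:2609.05360, 2026.

## Appendix A. Proofs

Throughout, $d$ exceeds a sufficiently large absolute constant.

### A.1 Lower bounds

**Proof of Lemma 3.1.** Let $h\ge n$ be the cost. Modify the algorithm to reject once it has spent more than $2h$. By Markov's inequality, each point of $\mathcal U$ is still accepted with probability at least $1/2$. Hence one truncated tree accepts half of $\mathcal U$.

The set it accepts is semialgebraic and avoids the wall, so these points lie in distinct components. Now $|\mathcal U|=n!/((n/g)!)^g\ge(g/e)^n$, and (F3) gives $\frac12(g/e)^n\le2^{O(h)}$. Since $h\ge n$, the claim follows. ∎

**Proof of Lemma 3.2.** In both parts we take $n=g\lfloor d/g\rfloor\ge d/2$, and extend $u\in\mathbb R^n$ to $a\in\mathbb R^d$ by copies of $y_1$.

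For the first bound, let $g=\lfloor\sqrt{\min\{d,\log(1/\varepsilon)\}}\rfloor$ and $y_l=1+l/g$. Partial fractions give
$$
Y(y):=\frac{\prod_{l=1}^g(y-y_l)^2}{\prod_{j=1}^{2g}(y+j)}=1+\sum_{j=1}^{2g}\frac{r_j}{y+j},\qquad|r_j|\le(2g+2)^{2g}.
$$
On $[1,2]$ the function $Y$ is nonnegative. It vanishes at the anchors, and is at least $\eta=(2g+2)^{-4g}$ at midpoints of consecutive anchors. With $F(y)=\prod_i(y+a_i)=\sum_ke_ky^{d-k}$,
$$
\Psi:=\sum_iY(a_i)=d+\sum_{j=1}^{2g}r_j\frac{F'(j)}{F(j)}.
$$
Both $F(j)$ and $F'(j)$ are nonnegative combinations of the $e_k$, and their ratio is at most $d$. Computing $e_d$ directly, we thus obtain $\Psi$ from the profile at cost $O(d)$, with error at most
$$8g(2g+2)^{2g}d\varepsilon\le8g(2g+2)^{2g}\sqrt\varepsilon<\eta/2.$$
The last inequality holds because $g\log g=o(\log(1/\varepsilon))$.

Reject if $u\notin[1,2]^n$. Otherwise, accept if and only if the computed $\Psi$ is at most $\eta/2$. This accepts $\mathcal U$ and rejects every vector with a coordinate at a midpoint. Those vectors form a wall, so Lemma 3.1 applies. The extra cost $O(d)$ is absorbed, since the profile costs at least $d$.

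For the second bound, let $g=\lfloor\frac13\sqrt{\min\{d,\gamma\}}\rfloor$ and $y_l=d^{5l}$. Since $\log d\le\sqrt\gamma/2$, the anchors lie in $[1,e^\gamma]$. For all $1\le k\le d$,
$$a_{(k)}/d\le e_k/e_{k-1}\le d\,a_{(k)}.$$
Indeed, every $(k-1)$-set omits an entry at least $a_{(k)}$, whence $ke_k\ge a_{(k)}e_{k-1}$. Removing a smallest entry from each $k$-set gives the upper bound. So the computed ratios determine each $a_{(k)}$ within a factor $3d$.

Let $a^*$ be the extension of any point of $\mathcal U$. Accept if and only if $u\in[1,e^\gamma]^n$ and each computed ratio is within a factor $3d$ of $a^*_{(k)}$. This accepts $\mathcal U$. Every coordinate of an accepted vector is within a factor $9d^2<d^{5/2}$ of an anchor. Hence the vectors with a coordinate equal to some $d^{5l+5/2}$ are rejected. They form a wall, and Lemma 3.1 applies again. ∎

**Proof of Lemma 3.3.** Let $\ell=2g+1\le k$, and fix $b\in\mathbb R^\ell$ with $|b_j-j|\le1/4$. Define a linear functional on polynomials by $\langle z^j\rangle=e_j(v)$. For $B(z)=\prod_j(z+b_j)$,
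$$\langle B\rangle=e_\ell(v,b)\in[1,d^{2\ell}].$$
We first show that one call gives $\langle B\rangle$ to absolute error $d^{O(g)}\varepsilon$.

Extend $(v,b)$ to $a\in\mathbb R^d$ by $k-\ell$ entries equal to $H$ and $d-k-n'$ entries equal to $1/H$. As $H\to\infty$, we have $H^{\ell-k}e_k(a)\to\langle B\rangle$, and one minus the weight of the entry $b_j$ tends to
$$\vartheta_j=b_j\langle B/(z+b_j)\rangle/\langle B\rangle.$$
Both limits are uniform in $v$. Fix $H$ so that they are attained to within $\varepsilon$. This settles the case of an algorithm for $e_k$.

For an algorithm that returns the weights, apply the functional to Lagrange's identity $1=\sum_jB(z)/\big((z+b_j)B'(-b_j)\big)$. This yields
$$\frac1{\langle B\rangle}=\sum_j\frac{\vartheta_j}{b_jB'(-b_j)}.$$
Each denominator has magnitude at least $2^{-\ell}$. So we know $1/\langle B\rangle\ge d^{-2\ell}$ to within $2\ell2^\ell\varepsilon\le d^\ell\varepsilon\le\frac12d^{-2\ell}$. One division gives $\langle B\rangle$ to within $2d^{5\ell}\varepsilon$.

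Now let $B_0(z)=\prod_{j=1}^\ell(z+j)$ and $C(z)=\sum_jc_jz^j$. At the two points $-j\pm\frac14$, the values of $B_0$ have opposite signs and magnitude at least $4^{-\ell}$, while $|C|\le d^{O(g)}$. Hence, for some $\eta\ge d^{-O(g)}$, the monic polynomial $B_1=B_0+\eta C$ has a root within $1/4$ of each $-j$. The first step applies to both $B_0$ and $B_1$, and
$$\sum_jc_je_j(v)=\langle C\rangle=(\langle B_1\rangle-\langle B_0\rangle)/\eta.\qquad∎$$

**Proof of Lemma 3.4.** We work with power series modulo $z^{2g+1}$. Let $\|\cdot\|$ be the sum of the magnitudes of the coefficients, which is submultiplicative.

The polynomial $G_*=G_{u^*}$ is the same for all $u^*\in\mathcal U$. The $j$th coefficient of $1/G_*$ has magnitude at most $(ng)^j$, so $\|1/G_*\|\le d^{O(g)}$. Put $\rho_u=G_u/G_*$.

Let $Y(y)=\prod_{l=1}^g(y-l)^2=\sum_jY_jy^j$. Define the linear functional $\varphi(z^j)=(-1)^{j-1}jY_j$, whose norm is at most $d^{O(g)}$. The coefficient of $z^j$ in $\log G_u$ is $(-1)^{j-1}\sum_iu_i^j/j$ for $j\ge1$. Therefore
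$$\varphi(\log\rho_u)=\sum_iY(u_i)-\sum_iY(u_i^*)=\sum_iY(u_i).$$
We replace the logarithm by its quadratic Taylor polynomial. Since $\varphi(1)=0$, this gives
$$
\Phi(u):=\varphi\big((\rho_u-1)-\tfrac12(\rho_u-1)^2\big)=2\varphi(G_u/G_*)-\tfrac12\varphi(G_{(u,u)}/G_*^2).
$$
This function has the required form and vanishes on $\mathcal U$.

Suppose that $\|u-u^*\|_\infty=\sigma<1/2$. A coordinate attaining this distance is at least $1/2$ from one neighboring integer and at least $1$ from the remaining anchors. Hence $\sum_iY(u_i)\ge\sigma^2/4$.

Each $e_j$ with $j\le2g$ is $d^{O(g)}$-Lipschitz on $[\frac12,g+1]^n$, so $\|\rho_u-1\|\le d^{O(g)}\sigma$. When this is at most $1/2$, the Taylor remainder has norm at most $\|\rho_u-1\|^3$. Thus
$$\Phi(u)\ge\sigma^2/4-d^{O(g)}\sigma^3.$$
Taking $\sigma=d^{-C_1g}$ with a large constant $C_1$ completes the proof. ∎

**Proof of Theorems 2.1(1) and 2.2(1).** The former follows from Lemma 3.2, using its first bound if $\gamma<\log^2(1/\varepsilon)$ and its second otherwise.

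For the latter, note that $e_k(a)=e_{d-k}(1/a)\prod_ia_i$, and that this substitution replaces each weight $w$ by $1-w$. So we may assume $k\le d/2$. For a large constant $C_0$, let
$$g=\lfloor\min\{k/4,\ \log_d(1/\varepsilon)/C_0\}\rfloor.$$
If $g\le1$, then $m=O(1)$ and the bound is trivial. Otherwise $\log m=O(\log g)$. Take $n=g\lfloor d/(4g)\rfloor\in[d/8,d/4]$.

Reject $u$ if it lies outside $[\frac12,g+1]^n$. Otherwise, apply Lemma 3.3 to $u$ and to $(u,u)$. With four calls we obtain $\Phi(u)$ to within $d^{O(g)}\varepsilon$, which is less than $\sigma^2/16$ if $C_0$ is large. Accept if and only if the result is at most $\sigma^2/16$.

By Lemma 3.4, this accepts $\mathcal U$ and rejects the points at distance $\sigma$ from $\mathcal U$, which form a wall. Lemma 3.1 gives the bound. ∎

### A.2 Algorithms

We compute $e^y$, for complex $|y|\le d$, as $(1+2^{-4L}y)^{2^{4L}}$. This takes $O(L)$ operations and has relative error $O(d^2e^{-2L})$. Errors of this order are $o(e^{-L})$.

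**Proof of Lemma 4.1.** Let $K(s)=\log G(e^s)-ks$. Then $K'=\mu-k$, $K''=V$, and $|K'''|=|\sum_ip_iq_i(q_i-p_i)|\le V$. Integrating the last inequality proves the claim on $|V(t)-V(t')|$. It also shows that $\log V$ is $1$-Lipschitz in $s$. Hence, with $\kappa=\log(t/t_k)$,
$$
V(t)(1-e^{-|\kappa|})\le|\mu(t)-k|\le V(t)(e^{|\kappa|}-1). \tag{A.1}
$$
For central $t$, this gives $|\kappa|\le2|\mu(t)-k|/V(t)$. By convexity,
$$K(\log t)-K(\log t_k)\le|\kappa|\,|\mu(t)-k|\le1/2.$$
Now $\Pr(N=k)=e_ke^{-K(\log t)}$, and at $t_k$ this is at least $1/(d+1)$ by (F4). So at $t$ it is at least $e^{-1/2}/(d+1)\ge1/(2d)$.

Finally, let $T$ index the $k$ largest entries. Then $\mu-k=P-Q$, where
$$P=\sum_{j\notin T}p_j,\qquad Q=\sum_{i\in T}q_i. \tag{A.2}$$
If $t<1/(da_{(k)})$, then $P<\frac{d-1}{d+1}<\frac d{d+1}<Q$. Symmetrically, $P>Q$ if $t>d/a_{(k+1)}$. ∎

**Proof of Lemma 4.2.** Let $\xi_j=e^{2\pi\mathrm ij/M}$. Let $N'$ be either $N$, or $N$ with one $X_i$ replaced by $1$. Its variance $V'$ lies in $[V-\frac14,V]$, and its mean is within $\frac12\sqrt V+1$ of $k$. We claim that
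$$
\Big|\Pr(N'=k)-\frac1M\sum_j\mathbb E\,\xi_j^{N'-k}\Big|\le3e^{-L}. \tag{A.3}
$$
Summing over all residues $j$ would give $\Pr(N'\equiv k\bmod M)$. By (4.2), $M\ge\sqrt{2VL}+\frac23L+\frac12\sqrt V+1$. Bernstein's inequality thus bounds $\Pr(|N'-k|\ge M)$ by $2e^{-L}$.

If a residue $j$ is omitted, then $M>18L$. So $V>5L/4$ and $V'\ge(V+L)/2$. Since $|q+p\xi_j|^2=1-4pq\sin^2(\pi j/M)$,
$$|\mathbb E\,\xi_j^{N'}|\le\exp(-8V'j^2/M^2)\le e^{-9L/4}.$$
This proves (A.3).

Suppose first that $\tilde G_j=G(z_j)$. By (4.1), $t^k|\tilde e_k-e_k|/G(t)$ is at most the left side of (A.3) for $N'=N$. Likewise, $t^k|a_i\partial_i(\tilde e_k-e_k)|/G(t)$ is at most $p_i$ times that side, with $X_i$ replaced by $1$.

In general, $|\tilde G_j(a')-G_{a'}(z_j)|\le\frac54e^{-L}G(t)$ on the disc $|\zeta|\le1/4$. By Cauchy's estimate, $|a_i\partial_i(\tilde G_j-G(z_j))|\le5e^{-L}G(t)$. By Lemma 4.1, both errors are therefore at most
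$$8e^{-L}G(t)t^{-k}\le16de^{-L}e_k\le\varepsilon e_k/4.\qquad∎$$

**Proof of Lemma 4.3.** Let $J=6L$. For an entry in the box $(b/2,b]$, write
$$1+a_iz=(1+bz)(1-y_iu),\qquad y_i=1-\frac{a_i}b,\qquad u=\frac{bz}{1+bz}.$$
Here $|u|\le1$, and $|y_i|\le5/8$ even after a perturbation of $a_i$. A box with $n$ entries thus contributes the factor
$$(1+bz)^n\exp\Big(-\sum_{r\ge1}\frac{u^r}r\sum_iy_i^r\Big).$$
For each box with $n\ge J$ we precompute the power sums with $r\le J$, at total cost $O(d\log L)$ by (F1). We also store all products $a_1\cdots a_i$.

Given $z$, we treat the boxes as follows.

* If $b|z|<2^{-J}$, replace each factor by $1$.
* If $b|z|>2^J$, replace each factor by $a_iz$. All such boxes together contribute one stored product times a power of $z$.
* At most $2J+1$ boxes remain, and binary search locates them. If $n<J$, multiply the factors directly. Otherwise, truncate the series at $r=J$.

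This takes $O(L^2)$ operations. The relative error is $O(d^2e^{-2L})$, also for perturbed inputs, so the approximation is robust.

For the moments, take $h=d^{-4}$. We know the two ratios
$$G(t(1\pm h))/G(t)=1\pm h\mu+\tfrac12h^2\,\mathbb E[N(N-1)]+O(d^{-9})$$
to within $O(d^{-10})$. Their difference gives $\mu$ to within $O(d^{-5})$. Their sum then gives $V$ to within $O(1/d)$. ∎

**Proof of Lemma 4.4.** For a multiple $r\ge0$ of $D$ and $r\le k<r+D$, set
$$
\tilde e_k=a_1\cdots a_r\sum_{i=0}^De_i(a_1^{-1},\dots,a_r^{-1})\,e_{i+k-r}(a_{r+1},\dots,a_d).
$$
To compute these numbers, expand $\prod(1+a_iz)$ and $\prod(1+z/a_i)$ over each group of $D$ consecutive entries. Accumulate suffix and prefix products modulo $z^{2D+1}$. One more polynomial multiplication for each $r$ gives its $D$ values. By (F1), the total cost is $O(d\log D)$.

The polynomial $\tilde e_k$ consists of those monomials of $e_k$ that omit at most $D$ of the first $r$ variables. Take the tilt $t=t_k$, and let $Z$ count the zeros among $X_1,\dots,X_k$. By Lemma 4.1,
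$$0\le(e_k-\tilde e_k)/e_k\le\Pr(Z>D\mid N=k)\le2d\Pr(Z\ge D).$$
We have $\mathbb EZ=\sum_{i\le k}q_i=\sum_{j>k}p_j$. If $ta_i\ge1$ for all $i\le k$, the first sum is at most $2V$. Otherwise, the ordering gives $ta_j\le2$ for all $j>k$, and the second sum is at most $3V$. Thus $\mathbb EZ\le D/8$, and
$$\Pr(Z\ge D)\le(\mathbb EZ)^D/D!\le(e/8)^D\le e^{-L}.$$
This bounds the error in the value. The difference $e_k-\tilde e_k$ is multi-affine with nonnegative coefficients, so applying $a_i\partial_i$ cannot increase it. ∎

**Proof of Theorem 2.1(2).** If $m>d^{1/7}$, exact evaluation by (F1) and (F2) suffices. Otherwise $\gamma\le d^{1/7}$, $L=O(m)$ and $D\le d$, and we run Algorithm 1.

By Lemma 4.1, $t_{k_0}\in[e^{-\gamma}/d,d]$. We bisect on a grid of ratio $e^{1/d}$ that covers this interval and has $O(d^2)$ points. Using Lemma 4.3, we maintain endpoints with $\mu(t^-)\le k_0+\frac14$ and $\mu(t^+)\ge k_0-\frac14$. Between neighboring grid points $\mu$ changes by at most $1/4$. So after $O(\log d)$ steps, $|\mu(t^-)-k_0|\le1/2$.

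For $t=t^-$ and every $k$ in the run, $|\mu(t)-k|\le R$. If $\tilde V<5R^2$, Lemma 4.1 gives $V(t_k)\le5R^2+1+R\le D/24$, and Lemma 4.4 applies. Otherwise $V(t)\ge4R^2$, so $t$ is central for the whole run. The points $z_j$ then lie in the right half-plane by (4.4), and Lemmas 4.2 and 4.3 apply. Thus every $\tilde e_k$ is accurate.

Each run uses $O(L)$ evaluations of $G$, which take $O(L^3)=O(R)$ operations. Up to known factors, (4.3) evaluates one polynomial of degree $O(L)$ at the $R$ points $e^{-2\pi\mathrm ik/M}$. This costs $O(R\log L)$ by (F1). The total cost is $O(d\log(2+\gamma)+d\log L)=O(d\log m)$, with $O(d\log^2m)$ operations.

For the mixture of weights, apply (F2) to $\sum_ky_k\tilde e_k(a)$, with the $y_k$ as additional variables. Evaluate its gradient in $a$ at $y_k=c_k/\tilde e_k(a)$, and use (1.1). ∎

**Proof of Lemma 4.5.** Put $\delta=d^{-1/4}/10$ and $s=\lceil40d^{3/4}\rceil$. We approximate the sums $P$ and $Q$ in (A.2) by shorter sums $\tilde P$ and $\tilde Q$.

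In each sum, keep the $s$ largest terms, or all terms if there are fewer. Their indices do not depend on $t$, and are found by linear-time selection [6]. Replace the other $n'$ terms by $s$ independent uniform samples from them, each with weight $n'/s$.

The estimate $\tilde P$ is unbiased. A term that was not kept is at most $P/s$, so $\operatorname{Var}\tilde P\le dP^2/s^2$. The same holds for $Q$. By Chebyshev's inequality, with probability at least $1/2$ both relative errors at $t_k$ are at most $\delta/2$. In that event, $f=\log(\tilde P/\tilde Q)$ satisfies $|f(t_k)|\le2\delta$.

The derivative of $f$ in $\log t$ is a weighted average of $q_j$ over $j\notin T$, plus a weighted average of $p_i$ over $i\in T$. Since $p_i\ge p_j$ for such indices, it is at least $1$. So the zero of $f$ is within $2\delta$ of $t_k$ on the logarithmic scale.

By Lemma 4.1, $t_ka_{(k)}\in[1/d,d^3/\varepsilon]$. Bisect on a grid of ratio $e^\delta$ covering this range, comparing $\tilde P$ with $\tilde Q$. In $O(s\log d)=O(d)$ operations, this finds $t'$ such that $\kappa=\log(t'/t_k)$ has $|\kappa|\le3\delta$.

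Now take one Newton step on the full data: $t=t'(1-\Delta)$, where $\Delta=(\mu(t')-k)/V(t')$. By (A.1), $|\Delta-\kappa|\le\kappa^2$. Hence
$$|\log(t/t_k)|=|\kappa+\log(1-\Delta)|\le3\kappa^2\le0.27/\sqrt d.$$
By (A.1) again, $|\mu(t)-k|\le V(t)/(2\sqrt d)$, so $t$ is central. ∎

**Proof of Lemma 4.6.** For $|\xi|=1$, we have $G(t\xi)=G(t)\prod_i(q_i+p_i\xi)$. Let $r_i$ be the smaller of $p_i$ and $q_i$. According to which one it is, the $i$th factor equals
$$1+r_i(\xi-1)\qquad\text{or}\qquad\xi\big(1+r_i(\bar\xi-1)\big).$$
Call $i$ *heavy* if $r_i\omega>d^{-1/4}$. Since $r_i^2\le p_iq_i$, (4.4) allows at most $200L\sqrt d$ heavy indices. We multiply their factors directly at all the points $z_j$, in $O(L^2\sqrt d)=O(d)$ operations.

For the remaining indices of each of the two types, we compute the first $J$ power sums of the $r_i$, at cost $O(d\log J)$. At each point we expand the logarithms of $1+r_i(\xi-1)$ and $1+r_i(\bar\xi-1)$ to order $J$, sum them using these power sums, and exponentiate. Including the power of $\xi$, this takes $O(L)$ operations per point.

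Multiplying $a_i$ by $1+\zeta$ changes $p_i$ to $p_i(1+\zeta)/(1+p_i\zeta)$ and $q_i$ to $q_i/(1+p_i\zeta)$. So it at most doubles $|r_i|$. For an index that is not heavy, we still have $|r_i(\xi-1)|\le2d^{-1/4}\le d^{-1/5}$. The total truncation error is thus at most $2d\cdot d^{-J/5}\le2de^{-2L}$, and the approximations are robust. ∎

**Proof of Theorem 2.2(2).** As before, assume $k\le d/2$. By (F1) and (F2), exact evaluation costs $O(d\log(2+k))$. This suffices if $k\le\log_d(1/\varepsilon)$. It also suffices if $L>d^{1/4}$, since then $\log_d(1/\varepsilon)\ge d^{1/5}$. In the remaining case, $J=O(m)$.

Find the set $T$ of the $k$ largest entries by selection. Suppose that $a_{(k+1)}/a_{(k)}\le\varepsilon/d^2$. Grouping the $k$-sets by the number $r$ of their elements outside $T$ gives
$$1\le\frac{e_k}{\prod_{i\in T}a_i}\le\sum_r\binom kr\binom{d-k}r\Big(\frac\varepsilon{d^2}\Big)^r\le e^{\varepsilon/4}.$$
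We then return $\prod_{i\in T}a_i$, with weights $0$ on $T$ and $1$ elsewhere.

Otherwise, repeat the procedure of Lemma 4.5 until it returns a positive central tilt, which is checked in $O(d)$ operations. After $d$ failures, resort to exact evaluation. The expected number of operations so far is $O(d)$. Lemmas 4.6 and 4.2 give an accurate $\tilde e_k$ at cost $O(d\log m)$, in $O(d\log^2m)$ operations, and (F2) gives the weights. ∎
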